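# Clip After Aggregating: The Dimension Cost of Adaptive Clipping in Robust Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive Robust Clipping (ARC) shortens the longest gradients before a server aggregates them. It is known to preserve the guarantee of any robust aggregation when the error is measured against the total variance of the honest gradients. We determine how far this result can be improved. Its constant is optimal, and it does not extend to the dimension-free guarantee, in which the total variance is replaced by the largest variance in one direction. For $n$ workers in dimension $d$, we find the best such guarantee attainable by any aggregation applied after ARC, up to universal constants. It jumps by a factor of order $\min\{n,d\}$ when the adversarial fraction crosses $1-1/\sqrt2$. The loss carries over to learning. Beyond this fraction, the minimax stationarity error of permutation-invariant algorithms is multiplied by $\Theta(\min\{n,d\}^{1/4})$, and by $\Theta(\min\{n,d\}^{1/2})$ for deterministic ones, however many rounds they use. Clipping after aggregation avoids the loss and retains ARC's bound on the output norm.

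## 1 Introduction

In federated learning, a server trains a model from the gradients of $n$ workers, of which $f$ may be adversarial. The usual defense is robust distributed gradient descent (Robust-DGD), in which a robust aggregation replaces the average of the gradients.

Two kinds of guarantee are in use. The first bounds the squared aggregation error by the *trace* of the honest covariance matrix (Allouah et al., 2023a). The second, which we call *spectral*, bounds it by the *largest eigenvalue* (Allouah et al., 2023b). The second bound is smaller by a factor of up to order $\min\{n,d\}$, which is reached when workers deviate from the mean in different directions. It is central to work that combines robustness with differential privacy (Allouah et al., 2023b; 2025b).

Allouah et al. (2025a) proposed to precede the aggregation with ARC, which clips all gradients at the $(k+1)$-th largest norm, for $k=\lfloor 2(f/n)(n-f)\rfloor$. They proved that ARC preserves trace guarantees and keeps the aggregate no longer than the longest honest gradient. They observed large gains when many workers are adversarial, and suggested using ARC in private learning. This raises the question: *can ARC also be placed before an aggregation without losing a spectral guarantee, and if not, how much is lost?*

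The difficulty is that ARC rescales a whole gradient. Suppose an honest gradient is long because of a component that few other workers share. Such components barely affect the largest eigenvalue. Clipping nevertheless shrinks the shared component too, by a factor that the aggregation cannot see.

**Main results & contributions.** Let $r=\min\{n,d\}$. Comparisons with earlier work appear in Section 5.

*(1) Cost of ARC for aggregation.* We determine the best spectral coefficient achievable after ARC, for all $n$, $f$ and $d$, up to universal constants. For a fixed adversarial fraction, it is $\Theta(1)$ below $1-1/\sqrt2\approx0.293$ and $\Theta(r)$ above. We also show that the constant in the known trace guarantee is exact.

*(2) Cost of ARC for learning.* Let the honest gradients have variance at most $G^2$ in every direction. Existing results place the best stationarity error after ARC between $\Omega(G^2)$ and $O(G^2r)$. Above the critical fraction, we prove that it is $\Theta(G^2r^{1/4})$ for permutation-invariant algorithms. The lower bound allows arbitrary queries, memory and randomization. Robust-DGD with a suitable aggregation attains it.

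*(3) Avoiding the cost.* The mildest clipping that bounds adversarial norms by honest ones only moves the critical fraction to $1/3$. Clipping the aggregate instead preserves both guarantees for all $f<n/2$.

## 2 Problem Statement and Relevant Background

Throughout, $1\le f<n/2$, and
$$m=n-f,\qquad g=n-2f,\qquad r=\min\{n,d\}.$$
Two subsets of $[n]$ of size $m$ share at least $g$ elements. For vectors $(x_i)_{i\in S}$ in $\mathbb R^d$, let $\bar x_S$ be their mean and $\Sigma_S=\frac1{|S|}\sum_{i\in S}(x_i-\bar x_S)(x_i-\bar x_S)^\top$. Write $\sigma_S^2=\lambda_{\max}(\Sigma_S)$, so that $\sigma_S^2\le\operatorname{tr}\Sigma_S\le r\sigma_S^2$.

**Definition 2.1** (Allouah et al., 2023a; 2023b). A map $\mathbf F:(\mathbb R^d)^n\to\mathbb R^d$ is *$(f,\kappa)$-robust* if $\|\mathbf F(x)-\bar x_S\|^2\le\kappa\operatorname{tr}\Sigma_S$ for all $x$ and all $S\subseteq[n]$ of size $m$. It is *spectrally $(f,\kappa)$-robust* if this holds with $\sigma_S^2$ in place of $\operatorname{tr}\Sigma_S$.

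We often use the following standard inequality. For $|S|=m$ and nonempty $I\subseteq S$,
$$\|\bar x_I-\bar x_S\|^2\le\frac{m-|I|}{|I|}\,\sigma_S^2. \tag{1}$$
To see it, write $\bar x_I-\bar x_S=\sum_{i\in S}(\mathbf 1_{i\in I}/|I|-1/m)(x_i-\bar x_S)$, project on a unit vector, and apply Cauchy–Schwarz.

The rule SMEA (Allouah et al., 2023b) returns the mean of the $m$-subset with the smallest $\sigma_S$. Applying (1) to the intersection of two $m$-subsets shows that it is spectrally $(f,4f/g)$-robust. Minimizing the trace instead gives an $(f,4f/g)$-robust rule, denoted $\mathbf F_0$. Both notions require $\kappa\ge f/g$ (Allouah et al., 2023a), as shown by $g$ zeros, $f$ copies of $e_1$ and $f$ copies of $-e_1$.

**Adaptive clipping.** Let $\mathrm{clip}_C$ be the projection onto the ball of radius $C$ about the origin. The map $\mathbf{ARC}_k$ applies $\mathrm{clip}_C$ to every input, with $C$ the $(k+1)$-th largest input norm. We allow any integer $f\le k\le 2fm/n$. The largest value is the published ARC. The smallest is the mildest choice for which $C$ never exceeds the largest honest norm. In this range,
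$$k\le 2f,\qquad m-k\ge mg/n\ge g/2. \tag{2}$$

**Lemma 2.2** (Theorem 3.2 and Lemma B.1 in Allouah et al., 2025a). *If $\mathbf F$ is $(f,\kappa)$-robust, then $\mathbf F\circ\mathbf{ARC}_k$ is $(f,\kappa+\frac{k}{m-k})$-robust, and $\frac k{m-k}\le\frac{2f}{g}$.*

**Learning problems.** A problem consists of an honest set $\mathcal H\subseteq[n]$ of size $m$ and losses $(\mathcal L_i)_{i\in\mathcal H}$ on $\mathbb R^d$, with mean $\mathcal L_{\mathcal H}$. The initial model $\theta_1$ is fixed.

**Definition 2.3.** For $G,L,\Delta>0$, a problem belongs to $\mathcal P(G,L,\Delta)$ if:

1. each $\nabla\mathcal L_i$ is $L$-Lipschitz;
2. $\mathcal L_{\mathcal H}(\theta_1)-\inf\mathcal L_{\mathcal H}\le\Delta$;
3. at every $\theta$, the honest gradients satisfy $\sigma_{\mathcal H}\le G$.

The third condition is the heterogeneity assumption of Allouah et al. (2025b).

In round $t$, the server broadcasts $\theta_t$. Honest workers return $\nabla\mathcal L_i(\theta_t)$, and the others return arbitrary vectors. After finitely many rounds, the server outputs $\hat\theta$. The *error* of an algorithm is the supremum of $\mathbb E\|\nabla\mathcal L_{\mathcal H}(\hat\theta)\|^2$ over $\mathcal P(G,L,\Delta)$ and over attacks. Robust-DGD sets $\theta_{t+1}=\theta_t-\gamma R_t$, where $R_t$ is the aggregate, and outputs a uniformly random one of $\theta_1,\dots,\theta_T$.

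## 3 Aggregation after ARC and its Limits

Proofs for this section are in Appendix A. We first observe that Lemma 2.2 cannot be sharpened on its own terms.

**Proposition 3.1.** *Let $d\ge2$ and $\kappa\ge4f/g$. There is an $(f,\kappa)$-robust $\mathbf F$ such that $\mathbf F\circ\mathbf{ARC}_k$ is not $(f,\kappa')$-robust for any $\kappa'<\kappa+\frac k{m-k}$.*

**Spectral robustness.** Let $\kappa^\star$ be the infimum of all $\kappa$ for which some map $\mathbf F$ makes $\mathbf F\circ\mathbf{ARC}_k$ spectrally $(f,\kappa)$-robust. The map $\mathbf F$ is unrestricted, and may be designed to undo the clipping.

**Theorem 3.2.** *For all $n,f,k,d$ as above,*
$$\frac1{1536}\cdot\frac fg\,\Pi\ \le\ \kappa^\star\ \le\ 324\cdot\frac fg\,\Pi,\qquad\text{where}\quad \Pi=\min\Big\{d,\ \frac{g}{1+(g-k)_+}\Big\}.$$

Without clipping, the best coefficient is $\Theta(f/g)$, so $\Pi$ is the cost of ARC. The transition occurs at $k=g$, when all workers shared by two candidate honest sets can be clipped. For the published ARC and $\delta=f/n$, this reads $2\delta(1-\delta)=1-2\delta$, that is, $\delta=1-1/\sqrt2$. For $k=f$, it reads $\delta=1/3$.

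**Other thresholds.** The next result covers every threshold that is at most the largest honest norm, whichever workers are honest.

**Proposition 3.3.** *Let $d\ge2$, and let $C(x)$ be any threshold not exceeding the $(f+1)$-th largest input norm. Suppose that clipping the inputs at $C(x)$ and then applying $\mathbf F$ is spectrally $(f,\kappa')$-robust.*

1. *If $\mathbf F$ always returns the mean of $m$ of its inputs, as SMEA does, then $\kappa'\ge\frac{f}{56n}\min\{f,d\}$.*
2. *If $n\le3f$ and $\mathbf F$ is spectrally $(f,\kappa)$-robust, then $\kappa+\kappa'\ge\frac1{112}\min\{f,d\}$.*

Thus SMEA loses its dimension-free coefficient at every fixed adversarial fraction. From $1/3$ onward, so does every other rule. Exchanging the two operations removes the problem.

**Proposition 3.4.** *Let $\mathbf F^{\rm post}(x)=\mathrm{clip}_C(\mathbf F(x))$, with $C$ the $(f+1)$-th largest input norm. Then $\|\mathbf F^{\rm post}(x)\|\le\max_{i\in S}\|x_i\|$ whenever $|S|=m$. If $\mathbf F$ is $(f,\kappa)$-robust, then $\mathbf F^{\rm post}$ is $(f,\kappa+f/g)$-robust. The same implication holds for spectral robustness.*

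The first assertion is the bounded output property of ARC (Lemma 5.1 in Allouah et al., 2025a).

## 4 Optimal Guarantee for Learning with ARC

A poor estimate of a gradient can still be a descent direction, and the server can query many points. Theorem 3.2 therefore does not by itself limit learning. We now show that part of the loss remains. Proofs are in Appendix B.

### 4.1 Minimax error

An algorithm *runs after $\mathbf{ARC}_k$* if in each round it sees only the output of $\mathbf{ARC}_k$ on the $n$ messages. Following Karimireddy et al. (2021), it is *permutation-invariant* if it uses each round's vectors only as a multiset. This covers Robust-DGD with trimmed mean, geometric median, nearest-neighbor mixing or SMEA, with ties broken by value or at random. It also allows server momentum, adaptive step sizes and arbitrary stopping rules.

Let $\varepsilon^\star$ be the infimum of the error over permutation-invariant algorithms that run after $\mathbf{ARC}_k$. Let $\varepsilon^\star_{\rm det}$ be the infimum over the deterministic ones.

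**Theorem 4.1.** *Fix $\eta>0$. Suppose $f\ge\eta n$, $g\ge\eta n$ and $L\Delta\ge G^2r^{3/2}$. The following hold with constants depending only on $\eta$.*

1. *If $k\le g-\eta n$, then $\varepsilon^\star=\Theta(G^2)$ and $\varepsilon^\star_{\rm det}=\Theta(G^2)$.*
2. *If $k\ge g+\eta n$, then*
$$\varepsilon^\star=\Theta\big(G^2r^{1/4}\big),\qquad \varepsilon^\star_{\rm det}=\Theta\big(G^2r^{1/2}\big).$$

*In both cases, Robust-DGD with $\mathbf F\circ\mathbf{ARC}_k$ attains the order of $\varepsilon^\star$ for a suitable $\mathbf F$. In both cases, Robust-DGD with $\mathrm{SMEA}^{\rm post}$ attains $O(G^2)$.*

**Origin of the exponents.** Take $G=1$ and gradients $\tau(e_1+\Lambda\xi_i)$, where the unit vectors $\xi_i$ are spread over about $r$ orthogonal directions and $1\le\tau\le M$. Clipping at level $M$ erases $\tau$ if $\Lambda\ge M$. The heterogeneity bound requires $M\Lambda\lesssim\sqrt r$. These constraints allow $M\approx r^{1/4}$.

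A bounded loss can have slope $M$ on a $1/M$ fraction of a line, and slope of order $-1$ elsewhere. We build $M$ such problems whose steep regions cover the space and whose clipped messages agree at every point. A fixed output then has squared gradient about $M^2$ in one problem. A random output has squared gradient at least of order $M$ on average.

**Influence of model initialization.** Some lower bound on $L\Delta$ is necessary, since returning $\theta_1$ has error at most $2L\Delta$. We have not optimized the exponent $3/2$, and the upper bounds do not use this condition.

**Scope of Theorem 4.1.** The theorem is consistent with Lemma 2.2, which yields error $O(G^2r)$ on this class. In the hard problems, the honest gradients and $\mathcal L_{\mathcal H}$ are bounded, although the individual losses are not. The aggregations that attain $\varepsilon^\star$ use exhaustive search, and the one in part 2 knows $G$. Clipping afterwards needs neither. Proposition 3.4 also applies to the polynomial-time rule CAF, which is spectrally robust with $\kappa=\frac{6f}{m}(1+\frac fg)^2$ (Allouah et al., 2025b).

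### 4.2 Influence of worker identities

Permutation invariance is automatic when messages are shuffled in each round. It cannot be removed from Theorem 4.1.

**Proposition 4.2.** *If $g\ge\eta n$, some deterministic algorithm that runs after $\mathbf{ARC}_k$ and uses worker identities has error $O(G^2)$, with a constant depending only on $\eta$.*

This algorithm is an existence result and makes exponentially many queries. It shows that the loss in Theorem 4.1 requires both clipping and permutation invariance. Either one alone permits error $O(G^2)$.

## 5 Related Work

The closest work is Allouah et al. (2025a), which introduced ARC and proved Lemma 2.2. Its negative result concerns constant thresholds, whereas ours concern adaptive ones. Its appendix clips the aggregate at the largest input norm as a normalization. Proposition 3.4 uses the same operation with a threshold that the adversary cannot raise above the honest norms.

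Lower bounds under trace heterogeneity appear in Karimireddy et al. (2022), Allouah et al. (2023c), Shi et al. (2025) and Ruan et al. (2026). They do not grow with the dimension. We use their two-problem argument for the baseline $\Omega(G^2)$. Karimireddy et al. (2021) proved a lower bound for permutation-invariant algorithms by hiding the attack in sampling noise. Our gradients are exact, and permutation-invariant algorithms are order-optimal in our setting until ARC is added.

Simple estimators such as the geometric median are known to have dimension-dependent error (Diakonikolas & Kane, 2019), and clipping is known to bias stochastic gradient descent (Koloskova et al., 2023). Those results concern particular procedures. Theorems 3.2 and 4.1 instead bound what can be recovered from the clipped vectors. Selecting a low-variance dataset consistent with the observations, as our upper bounds do, follows the resilience argument of Steinhardt et al. (2018). The additional step here is to compare two datasets that may share no vector, only directions.

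## 6 Conclusion & Discussion

The preservation theorem for ARC has the best possible constant, and it has no dimension-free spectral counterpart. Beyond the fraction $1-1/\sqrt2$, ARC costs a factor $\Theta(r)$ in aggregation and $\Theta(r^{1/4})$ in permutation-invariant learning. When a spectral guarantee and a bounded output are both wanted, the server should aggregate first and clip afterwards.

**Future directions.** We leave open the learning error in the window $|k-g|=o(n)$, and the cost of ARC for convex losses. It is also open whether an efficient algorithm can match Proposition 4.2.

## A Proofs for Results in Section 3

**Notation.** Let $y\in(\mathbb R^d)^n$ and $C=\max_i\|y_i\|$. An *explanation* of $y$ is a family $(x_i)_{i\in S}$, with $|S|=m$, such that $\mathrm{clip}_C(x_i)=y_i$ for all $i\in S$ and $x_i\ne y_i$ for at most $k$ indices. We use three facts.

- If $y=\mathbf{ARC}_k(x)$, the restriction of $x$ to any $m$-subset is an explanation of $y$.
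- If $i\in S$ and $y_i\ne0$, then $x_i=\alpha y_i$ for some $\alpha\ge1$.
- The explanations with $\sigma_S$ at most a given number form a compact set. The conditions are closed, and boundedness follows from (1) because $x_i=y_i$ for some $i$.

The extrema over explanations taken below therefore exist. Ties between means are broken lexicographically, which makes the resulting rules permutation-invariant.

### A.1 Proof of Proposition 3.1

Let $S=[m]$, and take reals $b_1,\dots,b_m$ with mean $0$ and variance $1$. Put $a=m/((m-k)\sqrt\kappa)$. For a large integer $N$, set
$$x_i=(N+a\mathbf 1_{i\le k})e_1+b_ie_2\quad(i\in S),\qquad x_i=0\quad(i\notin S).$$
As $N\to\infty$, the threshold is $N+o(1)$, so $y=\mathbf{ARC}_k(x)$ satisfies $y_i=Ne_1+b_ie_2+o(1)$ on $S$. At these inputs $y$, for all large $N$, define
$$\mathbf F(y)=\bar y_S-\sqrt{\kappa\operatorname{tr}\Sigma_S(y)}\;e_1.$$
Let $\mathbf F=\mathbf F_0$ elsewhere.

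At such a $y$, the robustness inequality for $S$ holds with equality. Any other $m$-subset contains $j$ zeros, with $1\le j\le f$. Its ratio of squared error to trace tends to $j/(m-j)\le f/g<\kappa$. Hence $\mathbf F$ is $(f,\kappa)$-robust. For the composition, the ratio on $S$ tends to
$$\frac{(\sqrt\kappa+ak/m)^2}{1+a^2k(m-k)/m^2}=\kappa+\frac k{m-k}.\qquad\blacksquare$$

### A.2 Proof of Theorem 3.2

Let $u=(g-k)_+$, and note that $1+u\le g$.

**Lemma A.1.** *Let $(x_i)_{i\in S}$ and $(x_i')_{i\in S'}$ be explanations of the same $y$, with means $\mu,\mu'$ and largest covariance eigenvalues at most $\sigma^2$. Then $\|\mu-\mu'\|^2\le324f\sigma^2/(1+u)$.*

*Proof.* Let $D=\|\mu-\mu'\|$, and assume $D>0$.

*Case 1: $g\ge4k$.* The set $I=\{i\in S\cap S':x_i=y_i=x_i'\}$ satisfies $|I|\ge g-2k\ge g/2$ and $m-|I|\le f+2k\le5f$. Applying (1) to both families gives $D^2\le40f\sigma^2/g$, which suffices.

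In the remaining cases, $m=f+g<f+4k\le9f$. It is then enough to prove $D^2\le36m\sigma^2/(1+u)$.

*Case 2: $g<4k$ and $u\ge1$.* Assume by symmetry that $\|\mu\|\ge\|\mu'\|$, and let $v=(\mu-\mu')/D$. Then
$$\langle\mu,v\rangle=\frac{D^2+\|\mu\|^2-\|\mu'\|^2}{2D}\ge\frac D2.$$
At least $u$ indices $i\in S\cap S'$ have $x_i=y_i$. Consider one of them. If $\langle x_i,v\rangle\le0$, then $\langle\mu-x_i,v\rangle\ge D/2$. Otherwise $\langle x_i',v\rangle\ge\langle x_i,v\rangle$, and so $\langle\mu-x_i,v\rangle+\langle x_i'-\mu',v\rangle\ge D$. Either way,
$$\langle x_i-\mu,v\rangle^2+\langle x_i'-\mu',v\rangle^2\ge D^2/4.$$
Summing gives $uD^2/4\le2m\sigma^2$, hence $D^2\le16m\sigma^2/(1+u)$.

*Case 3: $u=0$.* By (1), every $x_i$ is within $\sqrt m\,\sigma$ of $\mu$. Choose $j\in S$ with $x_j=y_j$. Since clipping is non-expansive, every $i\in S$ satisfies
$$\|y_i-\mu\|\le\|x_i-x_j\|+\|x_j-\mu\|\le3\sqrt m\,\sigma.$$
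The same holds for $S'$ and $\mu'$. Any $i\in S\cap S'$ now gives $D\le6\sqrt m\,\sigma$. $\blacksquare$

**Upper bound.** Let $\mathbf F_1(y)$ be the mean of an explanation of $y$ with the smallest $\sigma_S$. By Lemma A.1, $\mathbf F_1\circ\mathbf{ARC}_k$ is spectrally $(f,324f/(1+u))$-robust. By Lemma 2.2, $\mathbf F_0\circ\mathbf{ARC}_k$ is $(f,6f/g)$-robust, and hence spectrally $(f,6fd/g)$-robust. The better of these two rules gives the bound.

**Lower bound.** If $d=1$ or $k<g/2$, then $\Pi\le2$, and $\kappa^\star\ge f/g$ suffices. Otherwise let $c=\min\{g,k\}$, so that $c+u=g$ and $f+c\ge m/2$.

Partition $[n]$ into sets $A_1,A_2,U,V$ of sizes $f,f,u,c$. For $i\in V$, choose $\xi_i\in\{e_2,\dots,e_d\}$, using each vector at most $N=\lceil c/(d-1)\rceil\le1+2g/d$ times. For $a\in\{1,2\}$, define the input
$$x^a_i=\begin{cases}e_1&i\in A_1,\\ 2e_1&i\in A_2,\\ \tfrac32e_1&i\in U,\\ a(e_1+2\xi_i)&i\in V.\end{cases}$$
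The vectors on $V$ have norm greater than $2$, and $c\le k<c+f$. Both thresholds therefore equal $2$, and $\mathbf{ARC}_k(x^1)=\mathbf{ARC}_k(x^2)$.

Consider $x^a$ on $S_a=A_a\cup U\cup V$. Its first coordinate has variance at most $u/(4m)$. Its remaining part has second moment at most $16N/m$ in every direction. Thus $\sigma_{S_a}^2\le(u/2+32N)/m$.

The first coordinates of the two means differ by $(f+c)/m\ge1/2$. Any common output has squared distance at least $1/16$ from one of them. Therefore
$$\kappa^\star\ge\frac m{8u+512N}\ge\frac f{1536\max\{1+u,\ g/d\}}=\frac{f\,\Pi}{1536\,g}.\qquad\blacksquare$$

### A.3 Proof of Proposition 3.3

Let $S$ consist of $g$ copies of $e_1$ and $f$ vectors $e_1+\frac43\xi_i$. Let the other $f$ inputs be $\frac35e_1+\frac45\xi_i$. Choose the $2f$ vectors $\xi_i$ from $\{e_2,\dots,e_d\}$, using each at most
$$N=\lceil2f/(d-1)\rceil\le5f/\min\{f,d\}$$
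times. Then $\langle\bar x_S,e_1\rangle=1$ and $\sigma_S^2\le16N/(9m)$.

The $(f+1)$-th largest norm is $1$, so $C\le1$. After clipping, there are $g$ copies of $Ce_1$ and $2f$ *tilted* vectors $C(\frac35e_1+\frac45\xi_i)$. Let $z$ be the first coordinate of the output.

For part 1, every $m$-subset contains at least $f$ tilted vectors, so $z\le1-\frac{2f}{5m}$. Hence
$$\kappa'\ge\frac{9f^2}{100mN}\ge\frac{f\min\{f,d\}}{56n}.$$

For part 2, we have $2f\ge m$, so some $m$-subset contains only tilted vectors. Apply the guarantee of $\mathbf F$ to this subset, and that of the composition to $S$:
$$1-\tfrac43\sqrt{\kappa'N/m}\ \le\ z\ \le\ \tfrac35+\tfrac45\sqrt{\kappa N/m}.$$
It follows that $2(\kappa+\kappa')\ge(\sqrt\kappa+\sqrt{\kappa'})^2\ge\frac{9m}{100N}\ge\frac9{500}\min\{f,d\}$. $\blacksquare$

### A.4 Proof of Proposition 3.4

Every $m$-subset $S$ contains one of the $f+1$ longest inputs, which gives the norm bound.

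Let $z=\mathbf F(x)$ and $\mu=\bar x_S$. Set
$$a=z-\mathrm{clip}_C(z),\qquad b=\mu-\mathrm{clip}_C(\mu),\qquad w=\mathrm{clip}_C(z)-\mathrm{clip}_C(\mu).$$
Since $\mathrm{clip}_C$ is a projection onto a convex set, $\langle a,w\rangle\ge0$. Expanding,
$$\|z-\mu\|^2+\|b\|^2-\|\mathrm{clip}_C(z)-\mu\|^2=2\langle a,w\rangle+\|a-b\|^2\ge0.$$
At least $g$ vectors of $S$ lie in the ball of radius $C$, and so does their mean. By (1), $\|b\|^2\le(f/g)\sigma_S^2$. Thus
$$\|\mathbf F^{\rm post}(x)-\mu\|^2\le\|\mathbf F(x)-\mu\|^2+(f/g)\sigma_S^2,$$
which proves both robustness claims. $\blacksquare$

## B Proofs for Results in Section 4

### B.1 Theorem 4.1: the bounds of order $G^2$

**Lower bound.** Give $g$ workers the loss $\frac L2\|\theta-\theta_1\|^2$. Give two groups of $f$ workers this loss plus and minus $G\langle e_1,\theta\rangle$, respectively. Either group may be the adversarial one. Both resulting problems belong to $\mathcal P(G,L,\Delta)$, because $L\Delta\ge G^2$, and they produce the same messages. Their honest gradients differ by $2fG/m$ in norm at every point. Every algorithm therefore has error at least $(fG/m)^2\ge\eta^2G^2$.

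**Upper bounds.** In part 1, $\mathbf F_1\circ\mathbf{ARC}_k$ is spectrally robust with $\kappa\le162/\eta$. In both parts, $\mathrm{SMEA}^{\rm post}$ is spectrally robust with $\kappa\le5f/g\le3/\eta$.

Run Robust-DGD with either rule and $\gamma=1/L$, and write $\mu_t=\nabla\mathcal L_{\mathcal H}(\theta_t)$. Smoothness gives
$$\mathcal L_{\mathcal H}(\theta_{t+1})\le\mathcal L_{\mathcal H}(\theta_t)-\tfrac1{2L}\big(\|\mu_t\|^2-\|R_t-\mu_t\|^2\big).$$
Since $\|R_t-\mu_t\|^2\le\kappa G^2$, we get $\frac1T\sum_t\|\mu_t\|^2\le2L\Delta/T+\kappa G^2$. For a deterministic output, return the iterate with the smallest $\|R_t\|$. Its gradient norm is at most $\min_t\|\mu_t\|+2\sqrt\kappa\,G$. Taking $T$ large proves all the $O(G^2)$ claims.

### B.2 Theorem 4.1, part 2: lower bounds

By B.1, we may assume that $r$ exceeds any given constant depending on $\eta$. Set
$$h=\Big\lfloor\frac{k-g}2\Big\rfloor,\quad P=\Big\lceil\frac6\eta\Big\rceil,\quad q=\Big\lfloor\frac{\eta r}6\Big\rfloor,\quad M=\lfloor q^{1/4}\rfloor,\quad\Lambda=PM,\quad W=M^2\Lambda.$$
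For large $r$, we have $M\ge18$ and $h\ge\eta n/3$. Since $2f+g=n$, we have $\eta\le1/3$, so $P\ge18$ and $q\le\min\{m,d-1\}$.

Fix $\mathcal H$ and split it into $V$, of size $g+h$, and $A$, of size $f-h$. From $k<m$ we get $h<f/2$. From $g\le k\le2f$ we get $m\le3f$. Hence $|A|\ge m/6$.

**Step 1: the slopes.** Define
$$\varphi(s)=\max\{1,\ M-\operatorname{dist}(s,W\mathbb Z)/\Lambda\}.$$
The integral of $\varphi-1$ over one period is $(M-1)^2\Lambda\le W$, so $\varphi$ has mean at most $2$.

For $\nu\in[M]$, let $\varphi_\nu$ equal $M$ on the intervals $[jW,(j+1)W]$ with $j\equiv\nu\pmod M$, and equal $\varphi$ elsewhere. These functions have the following properties.

- Each takes values in $[1,M]$ and has period $MW$. It is $1/\Lambda$-Lipschitz, since $\varphi=M$ on $W\mathbb Z$.
- They are translates of one another, with a common mean $\bar\varphi\le3$.
- For all $s$ and $\nu$, we have $\varphi_\nu(s)\in\{\varphi(s),M\}$.
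- For every $s$, some $\nu$ has $\varphi_\nu(s)=M$.

Let $\Phi_\nu$ be an antiderivative of $\varphi_\nu$, and put $\beta=\bar\varphi\,m/|A|\le18$.

**Step 2: the problems.** Write $\theta=(s,z_1,\dots,z_{d-1})$. Assign to each $i\in V$ a label $(j_i,l_i)\in[q]\times[P]$, using each label at most $m/(qP)+1$ times. Define
$$w_i(\theta)=s+\Lambda\sin(z_{j_i}+\pi l_i/P)\quad(i\in V),\qquad w_i(\theta)=s\quad(i\in A).$$
In problem $\nu$, the honest losses are
$$\mathcal L_i=\Phi_\nu(w_i)\quad(i\in V),\qquad\mathcal L_i=\Phi_\nu(s)-\beta s\quad(i\in A).$$
Their mean is $\mathcal L_{\mathcal H}=\frac1m\sum_{i\in\mathcal H}\Phi_\nu(w_i)-\bar\varphi s$. Since $|w_i-s|\le\Lambda$,
$$|\varphi_\nu(w_i)-\varphi_\nu(s)|\le1,\qquad\text{and hence}\qquad\partial_s\mathcal L_{\mathcal H}(\theta)\ge\varphi_\nu(s)-4. \tag{3}$$

**Step 3: the parameters of the problems.**

*Smoothness.* We have $\|\nabla w_i\|^2\le1+\Lambda^2$, and $\nabla w_i$ is $\Lambda$-Lipschitz. Each $\nabla\mathcal L_i$ is therefore Lipschitz with constant at most $(1+\Lambda^2)/\Lambda+M\Lambda\le L_0:=3M\Lambda$.

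*Initial gap.* The function $\mathcal L_{\mathcal H}$ is within $M\Lambda$ of $\Phi_\nu(s)-\bar\varphi s$. The latter has period $MW$ and derivative at least $-3$, so it oscillates by at most $3MW$. Thus $\sup\mathcal L_{\mathcal H}-\inf\mathcal L_{\mathcal H}\le\Delta_0:=5M^3\Lambda$.

*Heterogeneity.* Let $v$ be a unit vector. The quantity $\langle\nabla\mathcal L_i-\varphi_\nu(s)e_1,v\rangle^2$ is at most $18^2$ for $i\in A$. By (3), it is at most $2+2M^2\Lambda^2v_{j_i+1}^2$ for $i\in V$. At most $m/q+P$ workers share a value of $j_i$. Using $M^4\le q\le m$, we obtain
$$\sigma_{\mathcal H}^2\le324+2P^2M^4\Big(\frac1q+\frac Pm\Big)\le G_0^2:=324+2P^2(1+P).$$
The number $G_0$ depends only on $\eta$. Moreover,
$$L_0\Delta_0=15P^2M^6\le G_0^2r^{3/2}. \tag{4}$$

**Step 4: the attack.** We show that, at every $\theta$, the adversary can make the clipped multiset independent of $\nu$.

For each $j\in[q]$, the angles $z_j+\pi l/P$, $l\in[P]$, are equally spaced modulo $\pi$. All but at most one have cosine of absolute value at least $\sin(\pi/(2P))\ge1/P$. Consequently, $\|\nabla w_i(\theta)\|\ge\Lambda/P=M$ for all $i\in V$, with at most
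$$q\Big(\frac m{qP}+1\Big)=\frac mP+q\le\frac{\eta n}3\le h$$
exceptions. Let $V_\theta$ consist of the first $g$ workers in $V$ with $\|\nabla w_i(\theta)\|\ge M$. This set does not depend on $\nu$.

Put $p_i(\tau)=\tau\nabla w_i(\theta)$ for $i\in V$, and $p_i(\tau)=(\tau-\beta)e_1$ for $i\in A$. Honest worker $i$ sends $p_i(\varphi_\nu(w_i))$, which is one member of the pair
$$\big(p_i(\varphi(w_i)),\ p_i(M)\big).$$
Exactly $f$ honest workers lie outside $V_\theta$. Match them with the $f$ adversarial workers, and let each adversarial worker send the other member of its partner's pair. The multiset of these $2f$ messages does not depend on $\nu$.

The messages of $A$ and of its partners have norm at most $M$, since $0\le\beta\le M$. There are $g+2h\le k$ other messages, so the threshold satisfies $C\le M$. The threshold is therefore unchanged if every norm is replaced by its minimum with $M$. After this replacement, the norms on $V_\theta$ all equal $M$, because $\varphi_\nu\ge1$. It follows that $C$ does not depend on $\nu$.

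Finally, the message of each $i\in V_\theta$ is clipped to $C\,\nabla w_i/\|\nabla w_i\|$, which does not depend on $\nu$ either. This proves the claim.

**Step 5: conclusion.** Let $a=G/G_0$ and $b=aL_0/L$. Replace each $\mathcal L_i(\theta)$ by $ab\,\mathcal L_i(\theta/b)$, and rescale the attack accordingly. The new problems have smoothness $L$ and heterogeneity at most $G$. By (4), their initial gap is at most $a^2L_0\Delta_0/L\le\Delta$. Step 4 still applies, since $\mathbf{ARC}_k$ commutes with positive scaling.

Fix the random seed of a permutation-invariant algorithm. By induction on the rounds, it makes the same queries and returns the same $\hat\theta$ in all $M$ problems. By (3), at least one problem has $\|\nabla\mathcal L_{\mathcal H}(\hat\theta)\|\ge a(M-4)$. This gives the first inequality below, and averaging over the seed and $\nu$ gives the second:
$$\varepsilon^\star_{\rm det}\ge\frac{G^2}{G_0^2}(M-4)^2,\qquad\varepsilon^\star\ge\frac{G^2}{G_0^2}\cdot\frac{(M-4)^2}M.$$
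Since $M=\Theta(r^{1/4})$ and $M\ge18$, both lower bounds follow. $\blacksquare$

### B.3 Theorem 4.1, part 2: upper bounds

This subsection uses only (2) and $g\ge\eta n$. Call an explanation *admissible* if $\sigma_S\le G$. Let $\Gamma=3G/\sqrt\eta$.

Consider an admissible explanation with mean $\mu$, and a unit vector $v$. By Markov's inequality and $\operatorname{tr}\Sigma_S\le rG^2$, each of the conditions
$$|\langle x_i-\mu,v\rangle|\le\Gamma,\qquad\|x_i-\mu\|\le\Gamma\sqrt r \tag{5}$$
fails for at most $\eta m/9\le g/9$ indices.

**Lemma B.1.** *Let $(x_i)_{i\in S}$ and $(x'_i)_{i\in S'}$ be admissible explanations of the same $y$, with means $\mu,\mu'$. Suppose $M:=\|\mu'\|\ge2\Gamma$. Put $v=\mu'/M$ and $a=\langle\mu,v\rangle$. Then*
$$a\ge\min\Big\{\frac M8,\ \frac{M^2}{8\Gamma\sqrt r}\Big\}-\Gamma, \tag{6}$$
$$\|\mu\|\le2a+4\Gamma. \tag{7}$$

*Proof.* By (2), at least $g/2$ indices have $x_i'=y_i$. By (5), one of them has $\langle y_i,v\rangle\ge M-\Gamma\ge M/2$. Hence $C\ge M/2$.

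Write $\mu=av+bv^\perp$, where $b\ge0$ and $v^\perp$ is a unit vector orthogonal to $v$. If $b=0$, take $v^\perp=0$. Since $|S\cap S'|\ge g>5g/9$, some $i\in S\cap S'$ satisfies five conditions from (5): the directional condition for both families along both $v$ and $v^\perp$, and the norm condition for $x'$.

For this index, $\langle x_i',v\rangle\ge M/2$ and $\|x_i'\|\le M+\Gamma\sqrt r$. Therefore
$$a+\Gamma\ge\langle x_i,v\rangle\ge\langle y_i,v\rangle=\min\Big\{1,\frac C{\|x_i'\|}\Big\}\langle x_i',v\rangle\ge\frac{M^2}{4(M+\Gamma\sqrt r)}.$$
This implies (6).

We also have $\langle x_i',v\rangle\ge\Gamma\ge\langle x_i',v^\perp\rangle$. Since $x_i$ is a positive multiple of $x_i'$, it satisfies $\langle x_i,v\rangle\ge\langle x_i,v^\perp\rangle$. Thus $b\le a+2\Gamma$. By (6), $a\ge-\Gamma$, so $|a|\le a+2\Gamma$. Adding these two bounds gives (7). $\blacksquare$

Let $M_0=24\Gamma r^{1/4}$. Inequalities (6) and (7) give
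$$M\ge M_0\quad\Longrightarrow\quad a\ge2\Gamma\ \text{ and }\ a\ge\|\mu\|/4. \tag{8}$$

**The aggregation.** Let $\mathbf F_2(y)$ be a longest vector among the means of admissible explanations of $y$, and $0$ if there are none. In round $t$, let $R_t$ be the output of $\mathbf F_2\circ\mathbf{ARC}_k$. Write $M=\|R_t\|$ and $\mu=\nabla\mathcal L_{\mathcal H}(\theta_t)$. The honest gradients form an admissible explanation, so $M\ge\|\mu\|$. We claim that
$$\langle R_t,\mu\rangle\ge\tfrac14\|\mu\|^2-2\Gamma M_0,\qquad\|R_t\|^2\le128\sqrt r\,(\|\mu\|^2+\Gamma^2). \tag{9}$$

The first inequality has three cases.

- If $M\ge M_0$, then (8) gives $\langle R_t,\mu\rangle=Ma\ge\|\mu\|^2/4$.
- If $2\Gamma\le M<M_0$, then (7) gives $Ma\ge\|\mu\|^2/2-2\Gamma M_0$.
- If $M<2\Gamma$, then $\langle R_t,\mu\rangle\ge-4\Gamma^2\ge\|\mu\|^2/4-5\Gamma^2$.

The second inequality is immediate if $M<2\Gamma$. Otherwise, (6) gives $M\le8(\|\mu\|+\Gamma)$ or $M^2\le8\Gamma\sqrt r(\|\mu\|+\Gamma)$. Each implies $M^2\le64\sqrt r(\|\mu\|+\Gamma)^2$, and the claim follows.

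**Robust-DGD.** Take $\gamma=1/(512L\sqrt r)$. Smoothness and (9) give
$$\mathcal L_{\mathcal H}(\theta_{t+1})\le\mathcal L_{\mathcal H}(\theta_t)-\frac\gamma8\big(\|\mu\|^2-16\Gamma M_0-\Gamma^2\big).$$
Summing over $t$,
$$\frac1T\sum_{t=1}^T\|\nabla\mathcal L_{\mathcal H}(\theta_t)\|^2\le\frac{8\Delta}{\gamma T}+385\,\Gamma^2r^{1/4}.$$
For large $T$, this is $O(G^2r^{1/4})$.

**A deterministic algorithm.** While $\|R_t\|\ge M_0$, set $\theta_{t+1}=\theta_t-\frac\Gamma L\,R_t/\|R_t\|$. By (8), each step decreases $\mathcal L_{\mathcal H}$ by at least $2\Gamma^2/L-\Gamma^2/(2L)\ge\Gamma^2/L$. The procedure therefore stops after at most $L\Delta/\Gamma^2$ steps. At that point,
$$\|\nabla\mathcal L_{\mathcal H}(\theta_t)\|^2\le\|R_t\|^2<M_0^2=O(G^2r^{1/2}).$$
This completes the proof of Theorem 4.1. $\blacksquare$

### B.4 Proof of Proposition 4.2

**The algorithm.** Query every point of a finite $(G/L)$-net of the ball of radius $\Delta/G$ about $\theta_1$. Call a problem in $\mathcal P(G,L,\Delta)$ *plausible* if, at each queried point, its honest gradients explain the observed vectors, with the workers' true indices. The actual problem is plausible.

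Choose plausible problems one at a time, each having more than $g/4$ honest workers that are honest in no earlier choice. Stop when this is no longer possible. This gives honest sets $S_1,\dots,S_J$ with $1\le J\le4/\eta$. Their union misses at most $g/4$ members of the actual set $\mathcal H$.

Let $\bar{\mathcal L}$ be the average of the $J$ honest mean losses. The function $\bar{\mathcal L}(\theta)+G\|\theta-\theta_1\|$ has a minimizer. This minimizer lies within $\Delta/G$ of $\theta_1$ and satisfies $\|\nabla\bar{\mathcal L}\|\le G$. Hence some net point $\hat\theta$ has $\|\nabla\bar{\mathcal L}(\hat\theta)\|\le2G$. Output this point.

**The chosen problems have small gradients.** Let $\mu_1,\dots,\mu_J$ be their mean gradients at $\hat\theta$, and let $M=\max_j\|\mu_j\|$. If $M\ge2\Gamma$, project $\sum_j\mu_j$ on the direction of the longest one. By (6), we get $2GJ\ge M-J\Gamma$. Since $2G\le\Gamma$, we have $M\le2J\Gamma$ in every case.

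**The actual problem has a small gradient.** Let $x_i$ be the actual honest gradients at $\hat\theta$, with mean $\mu$. Assume $\mu\ne0$, and let $v=\mu/\|\mu\|$. At least $g/2$ honest workers have $x_i=y_i$, and at least $g/4$ of these lie in $\bigcup_jS_j$. A single $S_j$ therefore contains a set $I$ of at least $g/(4J)$ of them.

Let $x_i'$ denote the gradients in problem $j$. For $i\in I$, we have $x_i=\mathrm{clip}_C(x_i')$, so $\langle x_i,v\rangle\le|\langle x_i',v\rangle|$. Average over $I$ and apply Cauchy–Schwarz on both sides:
$$\|\mu\|-G\sqrt{m/|I|}\ \le\ M+G\sqrt{m/|I|}.$$
Since $m/|I|\le4J/\eta\le16/\eta^2$, we conclude that $\|\mu\|\le8(\Gamma+G)/\eta=O(G)$. $\blacksquare$
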